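# Tight Bounds on the Best-Iterate Residual in Compressed Distributed Polyak–Łojasiewicz Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the best-iterate residual can decay for $n$ agents that use stochastic gradients and compressed messages. This residual is the smallest squared distance between the first $T$ iterates and one fixed minimizer. The local costs are smooth, the global cost satisfies the Polyak–Łojasiewicz condition with condition number $\kappa$, and the mean-square gradient error is at most $\sigma^2$. For unbiased gradients in dimension $d$, we prove the lower bound $\Omega(\sigma^2/(nT^{1+2/d}))$. For fixed problem parameters and large $T$, we attain it within a factor $\mathcal O(\kappa)$, using a specially selected minimizer that does not depend on the noise, the network or $T$. For biased gradients, the optimal residual decays like $\sigma^2T^{-2/d}$, and we find its exact asymptotic constant. The selection matters: if the reference is the limit of the gradient flow, $d\ge3$ and $\kappa>1$, every algorithm is polynomially slower in the unbiased case. Finally, under every parameter schedule, the compressed primal–dual SGD algorithm of Xie et al. keeps an error floor under bias, and for $d\ge5$ it cannot beat $1/(nT)$ under Gaussian noise.

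## I. Introduction

Agents that minimize a common cost over a network are limited by the accuracy of their gradients and the capacity of their links. Under the Polyak–Łojasiewicz (P–Ł) condition, Yi et al. [2] obtained the rate $\mathcal O(1/(nT))$ for a primal–dual stochastic gradient descent (SGD) method with exact communication. Xie et al. [1] added compression and called the resulting algorithm CP-SGD. With step size $\eta$, its consensus error and optimality gap decay geometrically to a level $\mathcal O(\eta\sigma^2)$ per agent for unbiased gradients, and to $\mathcal O(\sigma^2)$ for biased ones. Alghunaim and Yuan [3] have since shortened the transient time of compressed methods. Lower bounds on the optimality gap under P–Ł-type conditions appear in [4], [5], and the error floor of biased SGD is studied in [6].

The experiments in [1] use a different measure: the running minimum of the squared distance to an optimal point $x^*$. The results above do not determine its optimal rate. Lower bounds for a single output do not apply, because any iterate may be the best one. Upper bounds on the optimality gap do not apply either, because a P–Ł function can have a continuum of minimizers, and the noise decides which one is approached.

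The closest work on this second difficulty is that of Ahn et al. [7], who bounded the deviation between runs for convex costs. Dixon et al. [8] and Chase et al. [9] studied learning algorithms whose outputs lie in a short list, and we borrow from [8] the idea of rounding estimates. For $C^\infty$ P–Ł functions, the limit of the gradient flow depends smoothly on the starting point [10]. With only a Lipschitz gradient, the standard Grönwall argument gives just the Hölder exponent $1/(1+\kappa)$.

We prove the following results for smooth local costs, a P–Ł global cost, and the compressors of [1].

1. For every algorithm and every choice of reference minimizer, the worst-case residual is $\Omega(\sigma^2/(nT^{1+2/d}))$ with unbiased gradients and $\Omega(\sigma^2T^{-2/d})$ with biased gradients (Theorem 1).
2. If the reference is the limit of the gradient flow, $d\ge2$ and $\kappa>1$, a nonconvex example gives the unbiased lower bound $\Omega((nT)^{-1/(1+\kappa)}T^{-2/(d-1)})$ (Theorem 2).
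3. CP-SGD misses the biased rate of item 1 in every dimension, and the unbiased rate for $d\ge5$, however it is tuned (Theorem 3).
4. Both bounds of item 1 are attained for fixed parameters and large $T$: the first within a factor $\mathcal O(\kappa)$, and the second with its exact constant (Theorem 5).

The exponent $2/d$ is the classical one from vector quantization [11], and item 4 is fairly direct when the minimizer is unique. The main work concerns the general case. For any $\varepsilon>0$ and fixed $d,\kappa$, we select one minimizer of each smooth P–Ł function so that gradients of accuracy $\tau$ confine it to $\mathcal O(\tau^{-\varepsilon})$ balls of radius $\mathcal O(\tau)$ (Theorem 4). To our knowledge, neither this selection theorem nor the optimal residual rates were known.

Section II sets up the problem. Section III states the lower bounds, and Section IV gives the matching algorithm. Section V compares the rates, and Section VI concludes. All proofs are in the appendices.

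*Notations:* $\|\cdot\|$ is the Euclidean norm, $B(x,\rho)$ is a closed ball, and $\bar x_t=\frac1n\sum_i x_{i,t}$. We put $k_T=\lceil\ln^2T\rceil$. A quantity is *negligible* if it is $\mathcal O(T^{-p})$ for every $p$. Asymptotic statements refer to $T\to\infty$ with all other parameters fixed, and are uniform over the admissible problems.

## II. Preliminaries and Problem Formulation

### A. Distributed Optimization

The agents are the vertices of a known, connected, undirected graph. They minimize
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d,$$
starting from $x_{i,0}=0$. At iteration $t$, agent $i$ receives one stochastic gradient $g_i(x_{i,t},\xi_{i,t})$ and broadcasts one compressed vector to its neighbors. It then chooses $x_{i,t+1}$ as an arbitrary, possibly random, function of what it has seen.

### B. Assumptions

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz. The value $f^*=\inf f$ is finite, and for some $\nu\in(0,L]$,
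$$\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)\quad\text{for all }x.$$

**Assumption 2.** We have $f(0)-f^*\le\Delta$ and $\max_i\|\nabla f_i(0)\|\le\zeta$, where $\zeta\ge\sqrt{2L\Delta}$.

**Assumption 3.** The variables $\xi_{i,t}$ are independent, and for some $\sigma>0$,
$$\mathbb E\|g_i(x,\xi_{i,t})-\nabla f_i(x)\|^2\le\sigma^2\quad\text{for all }i,t,x.$$

In the *unbiased case* we also require $\mathbb E g_i(x,\xi_{i,t})=\nabla f_i(x)$. In the *biased case* we do not. Assumption 2 concerns only the starting point, so no uniform bound on heterogeneity is imposed.

Write $S=\arg\min f$, $\kappa=L/\nu$ and $D=\sqrt{2\Delta/\nu}$. The effective noise level is
$$\sigma_T=\begin{cases}\sigma/\sqrt{2nT}&\text{in the unbiased case},\\ \sigma&\text{in the biased case.}\end{cases}$$
Throughout, we assume $\sigma_T<\nu D$. This says that the noise scale $\sigma_T/\nu$ is smaller than the bound $D$ on the initial distance to $S$.

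### C. Compression Method

**Assumption 4.** The compressor $\mathcal C$ uses fresh randomness at each application. For some $r>0$ and $\varphi\in(0,1]$,
$$\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\varphi)\|x\|^2\quad\text{for all }x.$$

This is the class used in [1]. We fix a graph and a compressor, and call a problem *admissible* if it satisfies Assumptions 1–3. Algorithms may use all the constants above.

### D. The Residual

A *reference rule* assigns a minimizer $x^*(f)\in S$ to each admissible global cost $f$. The residual and its minimax value are
$$R_T=\min_{0\le t\le T}\frac1n\sum_{i=1}^n\|x_{i,t}-x^*(f)\|^2,\qquad M_T(x^*)=\inf_{\text{algorithms}}\ \sup_{\text{admissible problems}}\mathbb E R_T .$$
Apart from the factor $1/n$, $R_T$ is the quantity plotted in [1].

A natural rule is $x^{\rm flow}(f)$, the limit of $\dot x=-\nabla f(x)$ from $x(0)=0$. It models computing the reference by exact gradient descent with small steps.

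We use Zador's theorem [11, Theorem 6.2] in the following form. There is a constant $Z_d>0$ such that, for $U$ uniform on a convex body $Q\subset\mathbb R^d$,
$$\lim_{N\to\infty}N^{2/d}\min_{|P|\le N}\mathbb E\operatorname{dist}(U,P)^2=Z_d\operatorname{vol}(Q)^{2/d}.\tag{1}$$
Let $q_d$ be this limit for the unit ball. For example, $q_1=1/3$.

## III. Lower Bounds

The first two bounds hold even with unlimited communication.

**Theorem 1.** Under Assumptions 1–4, for every reference rule and every $T\ge1$,
$$M_T(x^*)\ge\frac{\sigma_T^2}{64\nu^2}\,T^{-2/d}.$$
In the biased case, moreover,
$$\liminf_{T\to\infty}T^{2/d}M_T(x^*)\ge q_d\,\sigma^2/\nu^2 .$$

*Proof:* See Appendix B.

Nonconvexity can make the natural reference much harder to approach.

**Theorem 2.** Suppose Assumptions 1–4 hold, $d\ge2$ and $\kappa>1$. There is $c_\kappa>0$, depending only on $\kappa$, such that for every $T\ge1$,
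$$M_T(x^{\rm flow})\ge c_\kappa D^2\Big(\frac{\sigma_T}{LD}\Big)^{2/(1+\kappa)}T^{-2/(d-1)}.$$

*Proof:* See Appendix C.

We next turn to CP-SGD. Its Laplacian terms and its dual variables sum to zero over the agents. Therefore, for every graph, compressor and choice of gains,
$$\bar x_{t+1}=\bar x_t-\frac{\eta_t}{n}\sum_{i=1}^ng_i(x_{i,t},\xi_{i,t}).\tag{2}$$

**Theorem 3.** Let $f_i(x)=\frac\nu2\|x-\theta\|^2$ for all $i$, where $0<\|\theta\|\le D$. Consider any algorithm satisfying (2). The step size $\eta_t$ may depend on $\theta$ and on everything before iteration $t$.

(a) If $d\ge5$ and the gradient errors are independent $\mathcal N(0,\sigma^2I_d/d)$ vectors, then
$$\mathbb ER_T\ge\frac12\Big(\frac1{\|\theta\|^2}+\frac d{d-4}\cdot\frac{\nu^2nT}{\sigma^2}\Big)^{-1}.$$

(b) If $\|\theta\|=\sigma/\nu$, then in every dimension there is an admissible biased oracle for which $R_T\ge\sigma^2/\nu^2$ for all $T$.

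*Proof:* See Appendix D.

**Remark 1.** Part (b) shows that the $\mathcal O(\sigma^2)$ floor in [1, Theorem 3] persists for CP-SGD even after taking the running minimum. Part (a) shows that, for $d\ge5$, Gaussian fluctuations cannot bring its best iterate below the order $1/(nT)$.

## IV. Locate-and-Sweep Algorithm

### A. Algorithm Description

If the minimizer is unique, the agents can estimate it and then visit a fine net around the estimate. For a general P–Ł cost, we first need a reference that can be located in this way.

**Theorem 4.** Fix $\varepsilon\in(0,1)$ and $d,L,\nu,\Delta$. There are a constant $K=K(\varepsilon,d,\kappa)$ and a reference rule $x^\sharp$ such that, for every $f$ satisfying Assumptions 1 and 2, we have $\|x^\sharp(f)\|\le KD$ and the following hold.

(i) For each $\tau\in(0,D]$, a deterministic procedure returns at most $K(D/\tau)^\varepsilon$ points, one of which lies within $\tau$ of $x^\sharp(f)$. It makes at most $K(D/\tau)^\varepsilon$ queries to $\nabla f$, and each answer may have an arbitrary error of norm at most $\nu\tau$.

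(ii) For each $s\in(0,D]$ there is a set $\mathcal K_s$, independent of $f$, that contains $x^\sharp(f)$ whenever $\operatorname{diam}S\ge s$. For $0<\delta\le s$, its intersection with any ball of radius $s$ can be covered by $K(s/\delta)^{d-1+\varepsilon}$ balls of radius $\delta$.

*Proof:* See Appendix E.

**Remark 2.** The same minimizer serves every accuracy $\tau$. Part (i) prevents gradient errors from being amplified, at the price of a short list. Part (ii) recovers this price: when $S$ is not small, the reference lies in a set of dimension at most $d-1+\varepsilon$, which is cheaper to search.

A *call* means that all agents sample gradients at a common point and share the average through the compressor. Appendix A describes its implementation.

**Algorithm 1: Locate-and-Sweep**

1. Run gradient descent with calls to obtain a common point $\hat x$ near $S$.
2. Form a list $P_1$ of points around $\hat x$. This list handles the case $\operatorname{diam}S<s$.
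3. Confine $x^\sharp(f)$ to a few balls by Theorem 4. Form a list $P_2$ that finely covers their intersection with $\mathcal K_s$. This list handles the case $\operatorname{diam}S\ge s$.
4. All agents visit the points of $P_1\cup P_2$ in the same order, one per iteration.

The threshold $s$, the batch sizes and the lists are specified in Appendix F.

### B. Convergence Analysis

**Theorem 5.** Suppose Assumptions 1–4 hold, and define $x^\sharp$ with $\varepsilon=1/(4d^2)$. There are an absolute constant $C$ and a threshold $T_0$, depending on all parameters including $n$ and $d$, such that the following hold.

(a) In the unbiased case, for $T\ge T_0$,
$$M_T(x^\sharp)\le\frac{C\kappa\sigma^2}{\nu^2\,n\,T^{1+2/d}}.$$

(b) In the biased case,
$$\limsup_{T\to\infty}T^{2/d}M_T(x^\sharp)\le q_d\,\sigma^2/\nu^2 .$$

(c) In both cases, for $T\ge T_0$,
$$M_T(x^{\rm flow})\le CD^2\Big(\frac{\sigma_T}{LD}\Big)^{2/(1+\kappa)}T^{-2/d}.$$

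*Proof:* See Appendix F.

Combining Theorems 1 and 5 gives the optimal rates.

**Corollary 1.** Under Assumptions 1–4, in the unbiased case and for $T\ge T_0$,
$$\frac{\sigma^2}{128\,\nu^2nT^{1+2/d}}\le\inf_{x^*}M_T(x^*)\le\frac{C\kappa\sigma^2}{\nu^2nT^{1+2/d}}.$$
In the biased case, with $\sigma<\nu D$,
$$\inf_{x^*}M_T(x^*)=(1+o(1))\,q_d\,\frac{\sigma^2}{\nu^2}\,T^{-2/d}.$$

**Remark 3.** The graph and the compressor affect only how large $T$ must be. The unbiased rate is proportional to $1/n$. The biased constant depends on neither $n$ nor $\kappa$.

**Remark 4.** These rates do not conflict with the statistical limits for a single output, because the agents do not learn which iterate is best. Algorithm 1 is meant to certify that the lower bounds are tight. Its threshold $T_0$ can be very large.

## V. Example

The experiment in [1] uses $d=10$. The table evaluates our worst-case bounds in this dimension with $\kappa=9$. Each entry is the exponent $p$ in the rate $T^{-p}$. The entries come from the theorems and are not simulation results.

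| Algorithm | Reference | Unbiased | Biased |
|---|---|---|---|
| CP-SGD, any schedule | any | at most $1$ | $0$ |
| Best possible | $x^{\rm flow}$ | between $0.3$ and $0.323$ | $0.2$ |
| Best possible | best possible | $1.2$ | $0.2$ |

## VI. Conclusion

For smooth P–Ł costs in fixed dimension, the optimal best-iterate exponent is $1+2/d$ with unbiased gradients and $2/d$ with biased gradients. Nonconvexity, nonunique minimizers and compression do not change these exponents, provided the reference minimizer is selected suitably. Two gaps remain: the factor $\kappa$ in the unbiased constant, and the difference between $2/d$ and $2/(d-1)$ in Theorems 2 and 5(c).

## Appendix A: Supporting Lemmas

Let $\Phi_t$ be the gradient flow, let $\pi(x)=\lim_{t\to\infty}\Phi_t(x)$, and put
$$\ell(x)=\sqrt{2(f(x)-f^*)/\nu}.$$
The first lemma collects standard facts; see [10], [12].

**Lemma 1.** Under Assumption 1, the following hold.

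(a) We have $\|\Phi_t(x)-\pi(x)\|\le\ell(x)e^{-\nu t}$ and $\operatorname{dist}(x,S)\le\ell(x)\le\sqrt\kappa\operatorname{dist}(x,S)$.

(b) If $\ell(x)$, $\ell(x')$ and $\|x-x'\|$ are at most $a$, then
$$\|\pi(x)-\pi(x')\|\le3a\,(\|x-x'\|/a)^{1/(1+\kappa)}.$$
In particular, $S=\pi(\mathbb R^d)$ is connected.

(c) Take $m$ gradient steps of size $\eta=t/m$ from $x$, with gradient errors of norm at most $e$. The result lies within $e^{Lt}(\eta L\ell(x)+e/L)$ of $\Phi_t(x)$.

(d) For $0<\eta\le1/L$ and every vector $G$,
$$f(x-\eta G)-f^*\le(1-\eta\nu)(f(x)-f^*)+\tfrac\eta2\|G-\nabla f(x)\|^2.$$

*Proof.* The P–Ł condition says that $\|\nabla f\|\ge\nu\ell$. Along the flow, therefore,
$$-\dot\ell=\|\nabla f\|^2/(\nu\ell)\ge\|\nabla f\|\ge\nu\ell .$$
So $\ell$ decays at rate $\nu$ and bounds the remaining path length. Smoothness gives $f-f^*\le\frac L2\operatorname{dist}(\cdot,S)^2$. This proves (a).

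Grönwall's inequality and (a) give $\|\pi(x)-\pi(x')\|\le e^{Lt}\|x-x'\|+2ae^{-\nu t}$. Choosing $e^{(L+\nu)t}=a/\|x-x'\|$ proves (b).

Along the flow, $\|\nabla f\|\le L\ell(x)$. Each discrete step therefore multiplies the error by at most $1+\eta L$ and adds at most $\eta^2L^2\ell(x)/2+\eta e$. Summing proves (c).

Finally, smoothness gives $f(x-\eta G)\le f(x)-\eta\langle\nabla f(x),G\rangle+\frac\eta2\|G\|^2$. Completing the square and using the P–Ł condition proves (d). ∎

The next lemma uses a rarely informative oracle, as in [13].

**Lemma 2.** Let $f_\theta$ be admissible costs with $\sup_x\|\nabla f_\theta(x)-\nabla f_0(x)\|\le\sigma_T$. Suppose $\theta$ is random, and the projection of $x^*(f_\theta)$ on $m$ fixed coordinates is uniform on a ball of radius $\rho$. Then
$$M_T(x^*)\ge\rho^2T^{-2/m}/64.$$

*Proof.* Give every agent the cost $f_\theta$. In the biased case, let the oracle return $\nabla f_0$. In the unbiased case, let it return
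$$\nabla f_0+(\nabla f_\theta-\nabla f_0)\,\xi/p,\qquad \xi\sim\operatorname{Bernoulli}(p),\quad p=1/(2nT).$$
This oracle is unbiased, and its variance is at most $\sigma_T^2/p=\sigma^2$.

In either case there is an event of probability at least $1/2$, independent of $\theta$, on which the first $nT$ answers are values of $\nabla f_0$. On this event, $\bar x_0,\dots,\bar x_T$ are independent of $\theta$. Balls of radius $\rho(4T)^{-1/m}$ around their projections cover at most half of the ball of radius $\rho$. Since $R_T\ge\min_t\|\bar x_t-x^*(f_\theta)\|^2$, we obtain $\mathbb ER_T\ge\frac14\rho^2(4T)^{-2/m}$. ∎

**Calls.** A call at a common point $x$ with batch size $b\le T$ works as follows. Each agent averages $b$ gradients at $x$. It rounds the average randomly and without bias to the lattice $h\mathbb Z^d$, where $h=\sigma/(\sqrt d\,T^2)$.

To transmit a lattice vector $y$, the sender uses repeated compression as in [14]. Starting from $y^c=0$, it broadcasts $\mathcal C(y-y^c)$, and both ends add this message divided by $r$ to $y^c$. After $k_T$ repetitions, the receivers round $y^c$ to the nearest lattice point. At most $n^2$ such transmissions deliver all $n$ vectors to all agents, who then compute their mean $G$.

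A call takes at most $b+n^2k_T$ iterations. In the ideal run, where every vector is decoded correctly, we have conditionally on the past
$$\mathbb E\|G-\mathbb EG\|^2\le\frac{2\sigma^2}{nb},\qquad \|\mathbb EG-\nabla f(x)\|\le\sigma.\tag{3}$$
In the unbiased case, $\mathbb EG=\nabla f(x)$.

A *robust call with tolerance $a$* makes $k=k_T$ calls at the same point. It returns the mean of some $k-\lfloor\sqrt k\rfloor$ answers that form a set of diameter at most $2a$, chosen by a fixed rule. If there is no such set, it returns the first answer.

**Lemma 3.** (a) Suppose every query point results from at most $T$ gradient steps of size at most $1/L$, using calls or robust calls, from a point of norm $\mathcal O(1)$. Then the actual and ideal runs agree except with negligible probability.

(b) Suppose each call in a robust call has error at most $a$ with probability $1-\mathcal O(T^{-c})$, where $c>0$. Then the robust call has error at most $(1+o(1))a$, except with negligible probability.

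*Proof.* (a) In the ideal run, the error of either kind of call has second moment $\mathcal O(k_T)$. By Lemma 1(d) and $\|\nabla f\|^2\le2L(f-f^*)$, all query points have second moments polynomial in $T$. Assumptions 1–3 then give the same property for each transmitted vector $y$. By Assumption 4 and Markov's inequality, decoding fails with probability at most $4h^{-2}(1-\varphi)^{k_T}\mathbb E\|y\|^2$. A union bound finishes the proof.

(b) Say that an answer is bad if its error exceeds $a$. The answers are conditionally independent, so more than $\sqrt k$ are bad with probability at most $(k\,\mathcal O(T^{-c}))^{\sqrt k}$. This is negligible. Otherwise a suitable set exists, and every suitable set contains a good answer. Its bad members have error at most $3a$ and make up an $o(1)$ fraction of it. ∎

The last lemma combines median boosting [15] with the shell allocation familiar from Pierce's lemma [11].

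**Lemma 4.** Let $y_1,y_2,y_3$ be independent, with $\mathbb E\|y_j-x^*\|^2\le\rho^2$ for a fixed point $x^*$ and a known $\rho$. For $N\ge2$, one can compute from them a set $P$ of at most $N$ points such that
$$\mathbb E\operatorname{dist}(x^*,P)^2\le C\rho^2N^{-2/d},$$
where $C$ is absolute.

*Proof.* Let $\hat x$ be a member of the closest pair among the $y_j$. Its distance to $x^*$ is at most three times the median of the three errors. Hence
$$\mathbb P(\|\hat x-x^*\|>3\cdot2^j\rho)\le3\cdot16^{-j}.$$

Put $\hat x$ in $P$, and allot $N_j=\lfloor N/(4(j+1)^2)\rfloor$ points to $B(\hat x,3\cdot2^j\rho)$ for each $j\ge0$. The total is at most $N$. A ball of radius $a$ can be covered by $m\ge1$ balls of radius $3am^{-1/d}$, and $\max(N_j,1)\ge N/(8(j+1)^2)$. So, using $\hat x$ when $N_j=0$, ball $j$ is covered with squared radius at most
$$81\cdot64\cdot4^j(j+1)^4\rho^2N^{-2/d}.$$
The probability that ball $j$ is the first to contain $x^*$ is at most $48\cdot16^{-j}$. The resulting series converges. ∎

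## Appendix B: The Proof of Theorem 1

Take $f_\theta(x)=\frac\nu2\|x-\theta\|^2$, with $\theta$ uniform on $B(0,\sigma_T/\nu)$. These costs are admissible because $\sigma_T<\nu D$. Every rule has $x^*(f_\theta)=\theta$, and $\|\nabla f_\theta-\nabla f_0\|\le\sigma_T$. Lemma 2 with $m=d$ gives the first claim.

In the biased case the oracle always returns $\nabla f_0$, so $\bar x_0,\dots,\bar x_T$ are independent of $\theta$. Applying (1) with $N=T+1$ gives the second claim, uniformly over the rules. ∎

## Appendix C: The Proof of Theorem 2

**(i) The function.** Write points as $(y,z)\in\mathbb R\times\mathbb R^{d-1}$, and let $b=(\kappa-1)/(\kappa+3)\in(0,1)$. Define
$$N=\sqrt{y^2+(\kappa/b)\|z\|^2},\qquad u=(1+b)y-bN,\qquad F=\tfrac\nu2\max(u,0)^2 .$$
The set $\{u>0\}$ is an open convex cone. On it, $c=y/N$ lies in $(b/(1+b),1]$, and $u\le y\le N$. Also
$$\partial_yu=1+b(1-c),\qquad\nabla_zu=-\kappa z/N,\qquad\|\nabla_zu\|^2=\kappa b(1-c^2).$$
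Consequently,
$$1\le\|\nabla u\|^2\le(1+b)^2+\kappa b\le1+(3+\kappa)b=\kappa.$$
The first inequality gives the P–Ł condition with constant $\nu$.

On the cone,
$$\nabla^2F=\nu\big(\nabla u\nabla u^\top-bu\nabla^2N\big),\qquad 0\preceq\nabla^2N\preceq\frac{\kappa}{bN}I .$$
Thus $-LI\preceq\nabla^2F\preceq LI$ there. The gradient of $F$ is continuous and vanishes outside the cone, so it is $L$-Lipschitz everywhere.

**(ii) The flow.** Put $w=\sqrt{\kappa/b}\,\|z\|/y$, so that $c=(1+w^2)^{-1/2}$. The boundary of the cone, apart from its vertex, is given by $w=w_*:=\sqrt{1+2b}/b$.

Start the flow at $(D,\theta)$, with $\theta\ne0$ small enough that the initial value $w_0$ is below $w_*$. Then
$$\dot y=-\nu u\,(1+b(1-c)),\qquad\dot z=\nu u\kappa z/N .$$
So $y$ decreases, while $z$ grows in the direction of $\theta$. The limit $(y_\infty,z_\infty)$ is a zero of $F$ with $z_\infty\neq0$, and hence satisfies $w=w_*$. Along the trajectory,
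$$\frac{d\ln w}{d\ln y}=-\mu(w),\qquad\mu(w)=1+\frac{\kappa c}{1+b(1-c)} .$$
Here $1\le\mu(w)\le1+\kappa$ and $\mu(w)=1+\kappa-\mathcal O(w^2)$. Therefore
$$\ln\frac D{y_\infty}=\int_{w_0}^{w_*}\frac{dw}{w\,\mu(w)}=\frac1{1+\kappa}\ln\frac{w_*}{w_0}+\mathcal O(1),$$
with constants depending only on $\kappa$. It follows that $\|z_\infty\|$ is continuous in $\|\theta\|$. It also lies between two positive multiples, depending only on $\kappa$, of $D(\|\theta\|/D)^{1/(1+\kappa)}$.

**(iii) The hard family.** Let $f_\theta(x)=F(x+(D,\theta))$ for $\|\theta\|\le c'\sigma_T/L$, where $c'\le1$ is a small constant depending on $\kappa$. Then $f_\theta(0)\le\nu D^2/2=\Delta$ and $\|\nabla f_\theta-\nabla f_0\|\le\sigma_T$.

The last $d-1$ coordinates of $x^{\rm flow}(f_\theta)$ equal $z_\infty-\theta$. By (ii), this is a continuous radial function of $\theta$ that vanishes at $0$. For $c'$ small enough, its image contains a ball of radius
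$$\rho=c''D\,(\sigma_T/(LD))^{1/(1+\kappa)},$$
where $c''>0$ depends only on $\kappa$. Draw a uniform point of this ball, and let $\theta$ be its preimage of least norm. Lemma 2 with $m=d-1$ completes the proof. ∎

## Appendix D: The Proof of Theorem 3

We use an inequality known in shrinkage estimation [16]. If $W\sim\mathcal N(0,I_d)$ and $d\ge5$, then
$$\mathbb E\|m+W\|^{-2}\le(\|m\|^2+d-4)^{-1}.\tag{4}$$
To prove it, recall that $\|m+W\|^2$ is a $\chi^2_{d+2J}$ variable, where $J$ is Poisson with mean $\|m\|^2/2$. The left side is therefore $A=\mathbb E(d-2+2J)^{-1}$. Shifting the Poisson index gives $\|m\|^2A=\mathbb E[2J/(d-4+2J)]$. Adding $(d-4)A\le\mathbb E[(d-4)/(d-4+2J)]$ proves (4).

(a) Put $e_t=\bar x_t-\theta$, $a=\nu\eta_t$ and $v=(d-4)\sigma^2/(d\nu^2n)$. By (2), conditionally on the past, $e_{t+1}$ is Gaussian with mean $(1-a)e_t$ and covariance $a^2\sigma^2I_d/(d\nu^2n)$. In particular, $e_t\ne0$ almost surely for all $t$. Inequality (4) and the Cauchy–Schwarz inequality give
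$$\mathbb E\big[\|e_{t+1}\|^{-2}\mid\text{past}\big]\le\frac1{(1-a)^2\|e_t\|^2+a^2v}\le\frac1{\|e_t\|^2}+\frac1v .$$
Hence $Y_t=\|e_t\|^{-2}+(T-t)/v$ is a nonnegative supermartingale for $t\le T$. The maximal inequality yields $\mathbb P(\min_t\|e_t\|^2\le u)\le uY_0$. Thus
$$\mathbb ER_T\ge\int_0^{1/Y_0}(1-uY_0)\,du=\frac1{2Y_0}.$$

(b) The oracle $g_i(x)=\nu x$ has error $\nu\|\theta\|=\sigma$. By (2), $\bar x_t=0$ for every $t$. ∎

## Appendix E: The Proof of Theorem 4

Let $\lambda\ge2$ be a large constant, fixed in step (iii). Define
$$\rho_j=D\lambda^{-j},\qquad\Lambda_j=(\rho_j/\sqrt d)\,\mathbb Z^d,\qquad H=\sqrt d+2\sqrt\kappa+1,\qquad H'=(1+\sqrt\kappa)(H+2).$$
Every point lies within $\rho_j$ of $\Lambda_j$. Let $\mathcal G_j$ be the set of points having at least one coordinate in $\rho_j\mathbb Z$. The constants $C_1,C_2,C_3$ below depend on $d$ and $\kappa$ but **not** on $\lambda$. All choices between lattice points or coordinates are made in a fixed order.

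**(i) The reference.** We construct $z_j\in\Lambda_j$ with $\operatorname{dist}(z_j,S)\le\rho_j$. Lemma 1(a) allows $z_0=0$. Given $z_j$, there are two cases.

*Case 1: $S\subset B(z_j,H\rho_j)$.* Let $z_{j+1}$ be a point of $\Lambda_{j+1}$ nearest to $\pi(z_j)$.

*Case 2: otherwise.* Since $S$ is connected, it contains a point at distance exactly $H\rho_j$ from $z_j$. Choose $w\in\Lambda_j$ within $\rho_j$ of such a point, and consider the path
$$\gamma(u)=\pi\big(z_j+u(w-z_j)\big),\qquad0\le u\le1,$$
which lies in $S$. By Lemma 1(a),
$$\|\gamma(1)-\gamma(0)\|\ge(H-1-2\sqrt\kappa)\rho_j=\sqrt d\,\rho_j.$$
Some coordinate $l$ therefore changes by at least $\rho_j$. So there are a level $c\in\rho_j\mathbb Z$ and a sign such that $\psi(u)=\pm(\gamma_l(u)-c)$ satisfies $\psi(0)\le0\le\psi(1)$.

Apply bisection to $\psi$. At the midpoint $u$ of the current interval, stop if $|\psi(u)|\le\rho_{j+1}$. Otherwise keep the left half if $\psi(u)>0$, and the right half if $\psi(u)<0$.

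The segment from $z_j$ to $w$ has length at most $a=\sqrt\kappa(H+2)\rho_j$, and $\ell\le a$ on it. Lemma 1(b) gives
$$|\psi(u)-\psi(u')|\le3a\,|u-u'|^{1/(1+\kappa)}.$$
Each bisection interval contains a zero of $\psi$, so the search stops within $m=\lceil C_1\ln\lambda\rceil$ midpoints. Let $z_{j+1}$ be a point of $\Lambda_{j+1}$ nearest to $\gamma(u)$, where $u$ is the stopping point.

In both cases, $\operatorname{dist}(z_{j+1},S)\le\rho_{j+1}$ and $\|z_{j+1}-z_j\|\le H'\rho_j$. Hence $z_j$ converges to a minimizer, which we call $x^\sharp(f)$, and
$$\|x^\sharp(f)-z_j\|\le2H'\rho_j.\tag{5}$$
In particular, $\|x^\sharp(f)\|\le2H'D$. Whenever Case 2 occurs at level $j$,
$$\operatorname{dist}(x^\sharp(f),\mathcal G_j)\le(2+2H')\rho_{j+1}.\tag{6}$$

**(ii) Following one level with inexact gradients.** By Lemma 1(a) and (c), there is $M=M(\lambda,d,\kappa)\ge1$ with the following property. If $\rho_j\ge M\tau$ and $\ell(x)\le a$, then at most $M$ gradient steps of size at most $1/L$, with errors at most $\nu\tau$, compute $\pi(x)$ to within $\rho_{j+1}$. Indeed, choose in order the time $t$, the step size $\eta$ and the constant $M$ so that each of
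$$ae^{-\nu t},\qquad e^{Lt}\eta La,\qquad e^{Lt}\nu\tau/L$$
is at most $\rho_{j+1}/3$.

Given a candidate $z\in\Lambda_j$, form its *children* as follows.

- Approximate $\pi(z)$.
- Enumerate every $w\in\Lambda_j\cap B(z,(H+1)\rho_j)$, every coordinate $l$, every $c\in\rho_j\mathbb Z$ within $H'\rho_j$ of the $l$-th coordinate of $z$, and both signs.
- For each choice, run bisection for $m$ midpoints **without stopping**, using approximate values of $\gamma$.
- Keep all points of $\Lambda_{j+1}\cap B(z,H'\rho_j)$ within $2\rho_{j+1}$ of any computed approximation of $\pi(z)$ or $\gamma(u)$.

The number of choices is bounded independently of $\lambda$. So $z$ has at most $C_2\ln\lambda$ children.

Suppose $z=z_j$ and $\rho_j\ge M\tau$. Then $z_{j+1}$ is a child of $z$. This is immediate in Case 1. In Case 2, one of the enumerated choices is the one used in (i). Before the exact search stops, $|\psi(u)|>\rho_{j+1}$, so the approximate value has the correct sign. The approximate search thus visits the same midpoints, up to and including the stopping point. Its approximation there lies within $2\rho_{j+1}$ of $z_{j+1}$.

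**(iii) Choice of $\lambda$.** Consider the part of a ball of radius $\rho_j$ that lies within $(2+2H')\rho_{j+1}$ of $\mathcal G_j$. It is contained in boundedly many slabs of thickness $2(2+2H')\rho_{j+1}$. It can therefore be covered by $C_3\lambda^{d-1}$ balls of radius $\rho_{j+1}$. Fix $\lambda$ so large that
$$C_2\ln\lambda\le\lambda^\varepsilon\quad\text{and}\quad C_3\le\lambda^\varepsilon.$$

**(iv) The short list.** Let $J$ be the first index with $\rho_J<M\tau$. Starting from $0$, expand all children down to level $J$. This gives at most $\lambda^{\varepsilon J}\le(\lambda D/\tau)^\varepsilon$ candidates, and $z_J$ is among them. Each expansion uses a bounded number of queries, so the total number of queries has the same order.

By (5), $x^\sharp(f)$ lies within $2H'M\tau$ of a candidate. Covering each such ball by boundedly many balls of radius $\tau$ proves part (i) of the theorem.

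**(v) The thin set.** Now let $J$ be the first index with $2H\rho_J<s$. Then $s/(2H\lambda)\le\rho_J<s$. Define
$$\mathcal K_s=\{x:\operatorname{dist}(x,\mathcal G_j)\le(2+2H')\rho_{j+1}\text{ for all }j\ge J\}.$$
If $\operatorname{diam}S\ge s$, Case 2 occurs at every level $j\ge J$. By (6), $x^\sharp(f)\in\mathcal K_s$.

Cover a ball of radius $s$ by boundedly many balls of radius $\rho_J$. By (iii), the intersection of each with $\mathcal K_s$ is covered by $\lambda^{(d-1+\varepsilon)k}$ balls of radius $\rho_{J+k}$. Taking the first $k\ge0$ with $\rho_{J+k}\le\delta$ proves part (ii) of the theorem. ∎

## Appendix F: The Proof of Theorem 5

Since $x_{i,0}=0$, we always have $R_T\le\|x^*(f)\|^2$, which is $\mathcal O(1)$ for both rules. Events of negligible probability therefore contribute negligibly. All routines below satisfy the hypothesis of Lemma 3(a), so we analyze the ideal run.

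### A. Unbiased gradients

Put $B=T/20$ and $q=1-1/(2\kappa)$. From $0$, take $m=k_T$ gradient steps of size $1/L$, with batch sizes
$$b_k=\lceil Bq^{m-1-k}/(2\kappa)\rceil,\qquad0\le k<m.$$
Their sum is at most $B+m$. Since $1-1/\kappa\le q^2$, Lemma 1(d) and (3) show that the final point $y$ satisfies
$$\mathbb E[f(y)-f^*]\le q^{2m}\Delta+\sum_kq^{2(m-1-k)}\frac{\sigma^2}{Lnb_k}\le q^{2m}\Delta+\frac{4\kappa\sigma^2}{\nu nB}.$$
For large $T$, Lemma 1(a) gives $\mathbb E\operatorname{dist}(y,S)^2\le s^2$, where
$$s=\frac{13\sqrt\kappa\,\sigma}{\nu\sqrt{nT}}.$$

*First list.* Perform three such runs at disjoint, fixed times, so that they are independent. Build $P_1$ by Lemma 4 with $\rho=2s$ and $N=\lfloor T/4\rfloor$. If $\operatorname{diam}S<s$, each run has $\mathbb E\|y-x^\sharp\|^2\le4s^2$. Hence $\mathbb E\operatorname{dist}(x^\sharp,P_1)^2$ is at most an absolute constant times $s^2T^{-2/d}$.

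*Second list.* Apply Theorem 4(i) with $\tau=T^{\varepsilon-1/2}$. Answer its $\mathcal O(T^{\varepsilon/2})$ queries by robust calls with batch size $\lceil T^{1-\varepsilon}\rceil$ and tolerance $\nu\tau/2$. This takes $o(T)$ iterations. By (3), a single call exceeds the tolerance with probability $\mathcal O(T^{-\varepsilon})$. By Lemma 3(b), all answers have error at most $\nu\tau$, except with negligible probability.

We obtain $\mathcal O(T^{\varepsilon/2})$ balls of radius $\tau$, one of which contains $x^\sharp$. Cover them by $\mathcal O(T^{\varepsilon(d+1)})$ balls of radius $s$. By Theorem 4(ii), a list $P_2$ of $\lfloor T/4\rfloor$ points covers their intersection with $\mathcal K_s$ at radius
$$\delta=\mathcal O(sT^{-\beta}),\qquad\beta=\frac{1-\varepsilon(d+1)}{d-1+\varepsilon}.$$
Since $\varepsilon(d^2+d+1)<1$, we have $\beta>1/d$. If $\operatorname{diam}S\ge s$, it follows that $\mathbb E R_T=o(s^2T^{-2/d})$ once $P_2$ has been visited.

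All calls together take at most $3T/20+o(T)$ iterations, so the agents have time to visit both lists. This proves (a).

### B. Biased gradients

Take $k_T$ steps of size $1/L$, using robust calls with batch size $\lceil\sqrt T\rceil$ and tolerance $\sigma+T^{-1/8}$. This takes $o(T)$ iterations. By (3) and Lemma 3(b), all errors are at most $(1+o(1))\sigma$, except with negligible probability. By Lemma 1(d) and (a), the final point $\hat x$ then satisfies
$$\operatorname{dist}(\hat x,S)\le(1+o(1))\,\sigma/\nu.$$
Set $s=1/\ln T$.

*First list.* If $\operatorname{diam}S<s$, then $x^\sharp\in B(\hat x,\rho)$ for a known radius $\rho=(1+o(1))\sigma/\nu$. Tile space by cubes of side $a$, with an independent uniform random shift. In each cube, place a scaled copy of an optimal $k_T$-point quantizer for the unit cube. Let $P_1$ consist of the copies whose cubes meet the ball. Then
$$|P_1|\le k_T\operatorname{vol}\big(B(0,\rho+a\sqrt d)\big)/a^d .$$
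Choose $a$ so that this bound equals $T-2T/\ln T$. Then $a\to0$.

The position of $x^\sharp$ within its cube is uniform. By (1), its expected squared distance to $P_1$ is at most
$$(1+o(1))\,Z_d\,a^2k_T^{-2/d}=(1+o(1))\,q_d\,\frac{\sigma^2}{\nu^2}\,T^{-2/d}.$$
One agent draws the shift, rounds it to $h\mathbb Z^d$, and transmits it. Rounding moves the points by at most $\sigma/T^2=o(T^{-1/d})$. Enlarging $\rho$ by this amount preserves the estimate.

*Second list.* The ball $B(0,KD)$ contains $x^\sharp$ and is covered by $\mathcal O(\ln^dT)$ balls of radius $s$. By Theorem 4(ii), a list $P_2$ of $\lfloor T/\ln T\rfloor$ points covers its intersection with $\mathcal K_s$ at radius
$$T^{-1/(d-1+\varepsilon)+o(1)}=o(T^{-1/d}).$$
This handles the case $\operatorname{diam}S\ge s$.

The calls take $o(T/\ln T)$ iterations, so both lists can be visited. This proves (b).

### C. The gradient-flow reference

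Put
$$t=\frac{\ln(LD/\sigma_T)}{L+\nu},\qquad Q=De^{-\nu t}=\frac{e^{Lt}\sigma_T}L=D\Big(\frac{\sigma_T}{LD}\Big)^{1/(1+\kappa)}.$$
From $0$, take $m=\lceil T^{2/3}\rceil$ steps of size $\eta=t/m$. With $B=T/20$ and $a_k=(1+\eta L)^{-k-1}$, use the batch sizes $b_k=\lceil B\eta La_k\rceil$. Since $\sum_k\eta La_k\le1$, their sum is at most $B+m$.

Let $e_k$ be the difference between this sequence and the same recursion with exact gradients. In the unbiased case, (3) gives
$$\mathbb E\|e_{k+1}\|^2\le(1+\eta L)^2\,\mathbb E\|e_k\|^2+\frac{2\eta^2\sigma^2}{nb_k}.$$
Therefore
$$\mathbb E\|e_m\|^2\le e^{2Lt}\sum_k\frac{2a_k^2\eta^2\sigma^2}{nb_k}\le\frac{2e^{2Lt}\sigma^2}{L^2nB}=80\,Q^2.$$
In the biased case, each call has mean-square error at most $3\sigma^2$. Minkowski's inequality gives
$$(\mathbb E\|e_m\|^2)^{1/2}\le e^{Lt}\sum_k\sqrt3\,\eta a_k\sigma\le\sqrt3\,Q.$$

By Lemma 1(a) and (c), the exact recursion ends within $Q+e^{Lt}\eta LD=(1+o(1))Q$ of $x^{\rm flow}(f)$. So the root-mean-square error of one run is at most $11Q$ for large $T$. Three independent runs take at most $3T/20+o(T)$ iterations. Applying Lemma 4 with $N=\lfloor T/2\rfloor$ and visiting the resulting list proves (c). ∎
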